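\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}

\title{A Mermin--Wagner theorem for discretized hard disks\\ via multiscale unpinning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
All Gibbs measures of hard disks in the plane are translation invariant. Once the centers are restricted to a grid, the continuous symmetry behind this fact is lost, and the model crystallizes at large fugacity. We prove that the continuous behavior nevertheless survives fine discretization. The hard-core model on $\Z^2$ with exclusion distance $D\ge1$ has only translation-invariant Gibbs measures up to fugacity $c/D$, whereas the known uniqueness criteria stop at order $1/D^2$. In the units of the continuous model, this covers every fugacity, provided that the resolution exceeds a constant multiple of it.

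We derive this from a Mermin--Wagner theorem for integer-valued gradient models with finite-range interactions on $\Z^2$. Its only hypothesis is a Peierls-type bound, which says that moderate changes of the heights rarely decrease a local weight by much. It allows hard constraints and needs neither convexity nor analyticity. We also obtain that uniform integer-valued $M$-Lipschitz functions on even two-dimensional tori have at least logarithmic variance for large $M$. Moreover, for every continuous, rotation-invariant, finite-range interaction, the $q$-state clock model on $\Z^2$ does not break its rotation symmetry for large $q$.
\end{abstract}

\section{Introduction}

The hard-sphere model describes a gas of identical balls whose only interaction is that they must not overlap. In a bounded region of $\R^d$, its Gibbs distribution at fugacity $\lambda$ is the law of a Poisson point process of intensity $\lambda$, conditioned on the balls of unit volume around its points being disjoint.

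Friedrich, G\"obel, Krejca and Pappik \cite{FGKP} approximate the partition function of this model for $\lambda<\e/2^d$. They move the centers to a grid of mesh $1/\rho$, which turns the gas into a hard-core model on a graph, its \emph{hard-core representation} at resolution $\rho$. In their outlook, they ask to what extent phase transitions, and the absence of phase transitions, survive a sufficiently fine discretization. Their convergence bound for the partition function does not decide this. It needs $\rho$ to grow with the volume, whereas a phase transition concerns infinite volume at fixed $\rho$.

We study this question for hard disks, that is, for $d=2$. Here, the continuous and the discrete model are known to disagree. Richthammer \cite{Ric} proved that all Gibbs measures of the continuous model are translation invariant, at every fugacity. Mazel, Stuhl and Suhov \cite{MSS} proved that, apart from finitely many exceptional exclusion distances, the model on the grid crystallizes at large fugacity: it has periodic Gibbs measures that are not invariant under all grid translations. This leaves open whether the grid forces a crystal at some fixed $\lambda$, however fine it is. Our main result is that it does not.

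\begin{theorem}\label{thm:disks}
There is an absolute constant $C$ such that the following holds for all $\lambda>0$ and $\rho\ge C\max\{1,\lambda\}$. Every Gibbs measure of the hard-core representation at resolution $\rho$ of the planar hard-disk model with fugacity $\lambda$ is invariant under all translations of the grid.
\end{theorem}

Note that there is no upper bound on $\lambda$. To our knowledge, translation invariance on the grid was previously only available as a consequence of uniqueness of the Gibbs measure, and hence only for $\lambda$ below an absolute constant. We do not claim uniqueness. Indeed, dense hard disks are predicted to have orientational order (see the discussion in \cite{GJM}).

Proofs of Mermin--Wagner type \cite{MW,Pfi,ISV,Ric} move the particles near the origin by a fixed amount and let the displacement decay slowly with the distance. In two dimensions, this can be done at an arbitrarily small cost. On a grid, displacements are integers. They have to jump along a closed curve, at a cost proportional to its length, no matter how fine the grid is. We overcome this by removing the grid exactly, with a randomized procedure that works through all length scales.

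In Sections~\ref{sec:intro-disc} to~\ref{sec:intro-method}, we state our results in detail and relate them to earlier work. Section~\ref{sec:outlook} lists what remains open.

\subsection{Discretization and positional order}\label{sec:intro-disc}

We write $|z|$ for the maximum norm, $B(v,r)=\{z\in\Z^2: |z-v|\le r\}$, and $B_r=B(0,r)$. Let $\|\cdot\|$ be any norm on $\R^2$ with $\|z\|\ge|z|$. For $D\ge1$, let $G_D$ be the graph on $\Z^2$ in which distinct points $z,z'$ are adjacent if $\|z-z'\|<D$.

A random independent set $\omega$ of $G_D$ is \emph{Gibbs in} a finite set $\Lambda$ at fugacity $\lambda$ if, given $\omega\setminus\Lambda$, each compatible value of $\omega\cap\Lambda$ has probability proportional to $\lambda^{|\omega\cap\Lambda|}$. Its law is a \emph{Gibbs measure} if this holds for all finite $\Lambda$. The hard-core representation in Theorem~\ref{thm:disks} is this model for the Euclidean norm, with $D=2\rho/\sqrt\pi$ and fugacity $\lambda/\rho^2$. We prove the following finite-volume statement, which holds for arbitrary boundary conditions.

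\begin{theorem}\label{thm:hardcore}
There are $c,C>0$, depending only on the norm, such that the following holds for all $D\ge1$, $0<\lambda\le c/D$ and $R\ge2$. If $\omega$ is a random independent set of $G_D$ that is Gibbs in $B_{RD}$ at fugacity $\lambda$, then for $i\in\{1,2\}$,
\[
\dtv\big(\omega\cap B_{\sqrt R D},\ (\omega+e_i)\cap B_{\sqrt R D}\big)\le\frac{C}{\sqrt{\ln R}}.
\]
In particular, every Gibbs measure is invariant under all translations of $\Z^2$.
\end{theorem}

The degree $\Delta$ of $G_D$ is of order $D^2$. The tree threshold of Weitz \cite{Wei} is asymptotic to $\e/\Delta$. For this graph, the recent spectral criteria \cite{CCCYZ,GJM} gain only a constant factor; for continuous disks, they replace $\e$ by about $7.56$. Theorem~\ref{thm:hardcore} rules out positional order up to fugacities of order $1/\sqrt\Delta$.

\subsection{Integer-valued gradient models}\label{sec:intro-gradient}

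Theorem~\ref{thm:hardcore} follows from a result on integer height functions in a random environment.

\begin{definition}[gradient model]\label{def:gradient}
Let $L$ be a positive integer. A \emph{gradient model on $B_L$} consists of a random variable $\xi$ with values in a standard Borel space, a random function $\varphi\colon B_{L+2}\to\Z$, and weights $W_v\colon\Z^{B(v,1)}\to[0,\infty)$ for $v\in B_{L+1}$. We require that
\begin{itemize}
\item the weights and the values of $\varphi$ outside $B_L$ are measurable functions of $\xi$,
\item each $W_v$ is unchanged if a constant is added to its argument, and
\item given $\xi$, the law of $\varphi$ on $B_L$ is proportional to $\prod_v W_v(\varphi)$.
\end{itemize}
\end{definition}

For an integer $K\ge1$, the \emph{sensitivity} at $v$ is the random variable
\[
\kappa_v=1-\min\Big\{\frac{W_v(\varphi+\psi)}{W_v(\varphi)}:\ \psi\in\{-K,\dots,K\}^{B(v,1)}\Big\}\in[0,1].
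\]
The next condition expresses that the unit of height is small compared with the scale on which the weights typically vary.

\begin{condition}[with parameters $K$ and $\delta$]\label{cond}
For all $S\subseteq B_{L+1}$, it holds that $\Ex\big[\prod_{v\in S}\kappa_v\big]\le\delta^{|S|}$.
\end{condition}

\begin{theorem}\label{thm:main}
There are absolute constants $\delta,c,C>0$ and integers $K_0,L_0$ with the following property. Consider a gradient model on $B_L$ with $L\ge L_0$ that satisfies Condition~\ref{cond} for $\delta$ and some $K\ge K_0$. Let $\bar\varphi$ be the restriction of $\varphi$ to $B_m$, where $m=\lfloor L^{2/3}\rfloor$.
\begin{enumerate}
\item[(a)] It holds that
\[
\dtv\big((\xi,\bar\varphi),(\xi,\bar\varphi+1)\big)\le\frac{C}{K\sqrt{\ln L}}+\frac1L.
\]
\item[(b)] Let $|\theta|\le1/K$. Let $f$ be a measurable complex function with $|f|\le1$ such that adding $1$ to its second argument multiplies it by $\e^{\mathrm{i}\theta}$. Then
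\[
|\Ex[f(\xi,\bar\varphi)]|\le L^{-cK^2\theta^2}+\frac1L.
\]
\end{enumerate}
\end{theorem}

Delocalization of integer heights was first proved by Fr\"ohlich and Spencer \cite{FS}, who also treated the standard clock models. Their argument uses complex translations and thus analytic extensions of the weights. Later proofs rely on correlation inequalities, on planar percolation, or on duality with spin systems \cite{Lam,LO,vEL,AHPS}. The renormalization group analysis in \cite{BPR} treats the discrete Gaussian model. These structures are not available under Condition~\ref{cond}, where the weights may be non-convex, asymmetric, inhomogeneous and partly zero.

\subsubsection*{Two further applications}

Mi\l{}o\'s and Peled \cite{MP} proved that real-valued Lipschitz functions on two-dimensional tori delocalize. For integer values, delocalization is known on cubic planar graphs \cite{Lam} and, with Lipschitz constant $1$, on the triangular lattice \cite{GM}. We obtain it on the square lattice for all large Lipschitz constants.

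Let $\T_n=(\Z/n\Z)^2$, and fix $o\in\T_n$. A \emph{uniform $M$-Lipschitz function} is a uniformly random $u\colon\T_n\to\Z$ with $u_o=0$ whose values at nearest neighbors differ by at most $M$.

\begin{corollary}\label{cor:lipschitz}
There are absolute constants $M_0$ and $c>0$ such that the following holds for all integers $M\ge M_0$ and all even $n$. If $u$ is a uniform $M$-Lipschitz function on $\T_n$ and $v$ has maximum-norm distance $R\ge M^2$ from $o$, then $\mathrm{Var}[u_v]\ge cM^2\ln R$.
\end{corollary}

Ioffe, Shlosman and Velenik \cite{ISV} proved the Mermin--Wagner theorem for circle-valued spins with merely continuous interactions. We show that it remains true after discretizing the circle. Let $s\ge1$ be an integer. Let $\Phi\colon(\R/\Z)^{B_s}\to\R$ be continuous and unchanged if a constant is added to its argument. The \emph{$q$-state clock model} has spins $\sigma_z\in(\frac1q\Z)/\Z$ and formal Hamiltonian $\sum_{z\in\Z^2}\Phi\big((\sigma_{z+y})_{y\in B_s}\big)$. The inverse temperature is part of $\Phi$.

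\begin{corollary}\label{cor:clock}
For every such $\Phi$, there are $q_0,C,\alpha>0$ such that for all $q\ge q_0$, every Gibbs measure of the $q$-state clock model is invariant under $\sigma\mapsto\sigma+1/q$ and satisfies
\[
\big|\Ex\big[\e^{2\pi\mathrm{i}(\sigma_0-\sigma_z)}\big]\big|\le C|z|^{-\alpha}\qquad\text{for all } z\ne0.
\]
\end{corollary}

We are not aware of earlier proofs of these two statements in this generality.

\subsection{Removing the grid scale by scale}\label{sec:intro-method}

To prove Theorem~\ref{thm:main}, we add independent uniform variables to the heights and reveal noisy versions of their gradients. Given this information, the heights follow one explicit continuous gradient density, except at a sparse set of defects. At a defect, the gradients are \emph{frozen} and the height is \emph{pinned} to a coset of $\Z$.

Pins break the continuous symmetry, so we remove them. To remove an isolated pin, we shift its surroundings by a uniform amount in $[0,1)$ and let the shift decay across an annulus. We accept the move with a probability that is chosen to make the resulting density exactly symmetric. Afterward, we freeze the annulus, whatever the outcome. This hides the change that we made to the density.

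In two dimensions, a rejection has a small probability that does not depend on the radius of the annulus. After a rejection, we try again at twice the radius. A pin therefore survives to radius $r$ with a probability that is a large negative power of $r$, which beats the number of places where it could be. In the end, a large box contains no pins. The frozen regions are so sparse that the usual Mermin--Wagner argument applies.

Several ingredients come from earlier work. The balance between survival probability and entropy over many scales is a probabilistic counterpart of the one in \cite{FS}. The comparison of two opposite shifts is due to Pfister \cite{Pfi}. Making a sparse set of edges rigid in order to handle non-smooth weights follows \cite{ISV,Ric}, and the auxiliary uniform variables are those of Edwards and Sokal \cite{ES}. The decomposition of a sparse set into islands goes back to G\'acs \cite{Gac}, and we use it in the form of \cite{DRS}. Our contribution is the exact unpinning step, together with the reductions that make it applicable.

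\subsection{Outlook}\label{sec:outlook}

We do not expect the bound $c/D$ to be sharp. It enters only through an estimate on the number of nearly touching pairs of disks. A better estimate at high density would enlarge the range of Theorem~\ref{thm:hardcore}.

Our results concern positional order. They give neither uniqueness nor an approximation algorithm at large fugacity, and they do not address whether orientational order survives discretization. The method is also specific to the plane, because in higher dimensions the cost of a shift grows with the radius of the annulus.

\section{Preliminaries}

For $\Lambda\subseteq\Z^2$, let $E(\Lambda)$ be the set of nearest-neighbor edges with both ends in $\Lambda$. We orient each edge $e=(v,v')$ rightward or upward and write $\nabla_e x=x_{v'}-x_v$. The \emph{annulus} with center $v$ and integer radius $r\ge1$ is the edge set
\[
A(v,r)=E(B(v,2r))\setminus E(B(v,r)).
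\]
It has at most $50r^2$ elements. We write $\dtv$ for the total variation distance between the laws of two random variables, $\{t\}$ for the fractional part of $t$, and $t_+=\max\{t,0\}$.

\subsection{Log-concave distributions}

A distribution $p$ on $\Z$ is \emph{log-concave} if its support is an interval and $p_k^2\ge p_{k-1}p_{k+1}$ for all $k$.

\begin{lemma}\label{lem:logconcave}
Let $X$ have a log-concave distribution $p$, and let $p^*=\max_kp_k$. Then
\begin{enumerate}
\item[(i)] $\dtv(X,X+1)=p^*$,
\item[(ii)] $\sum_{k:\,p_k\le h}\big((p_k-p_{k+1})_++(p_k-p_{k-1})_+\big)\le2h$ for all $h>0$, and
\item[(iii)] $\Pr[p_X\ge p^*/4]\ge1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume that $p_0=p^*$. As $p$ is monotone on each side of $0$, the sums in (i) and (ii) telescope. For (iii), let $k>0$ be minimal with $p_k<p^*/4$. Log-concavity gives $p_{k+i}\le p_kp_i/p_0\le p_i/4$ for all $i\ge0$. Hence $\Pr[X\ge k]\le1/4$. The negative side is symmetric.
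\end{proof}

\subsection{Densities on cosets}

Let $\Gamma$ be a closed subgroup of a finite-dimensional real vector space. Densities on a coset of $\Gamma$ are always taken with respect to Haar measure. As $\Gamma$ is isomorphic to some $\R^i\times\Z^j$, this is a product of Lebesgue and counting measures. We use the following standard consequence of the quotient integral formula.

\begin{lemma}\label{lem:coset}
Let $x$ have density $f$ on a coset of $\Gamma$, and let $\Gamma'$ be a closed subgroup of $\Gamma$. Given the coset $x+\Gamma'$, the density of $x$ on this coset is proportional to $f$.
\end{lemma}

\subsection{The chessboard estimate}

We need the following special case of the chessboard estimate for reflections through lines of vertices.

\begin{theorem}[{\cite[Chapter 10]{FV}}]\label{thm:chess}
Let $n\ge4$ be even. Consider spins from a finite set on $\T_n$ whose law is proportional to a product of identical, symmetric, nonnegative weights over the edges. Let $\mathcal A$ be a property of the four spins of a face that is invariant under the symmetries of the square. For every set $S$ of faces,
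\[
\Pr[\mathcal A\text{ holds at all faces in }S]\le\Pr[\mathcal A\text{ holds at all faces}]^{|S|/n^2}.
\]
\end{theorem}

\section{Shift invariance of gradient models}\label{sec:main}

Throughout this section, we consider a gradient model on $B_L$ that satisfies Condition~\ref{cond}. The absolute constant $\delta\le1/4$ is chosen in the proof of Lemma~\ref{lem:survive}. We set
\[
a=\frac K5\qquad\text{and}\qquad h=\frac{100\pi}{K\sqrt\delta}.
\]
We take $K_0\ge10$ so large that $h\le\delta/16$ for all $K\ge K_0$.

\subsection{Revealing noisy gradients}

Let $b(t)=\cos^2(\pi t/2)$ for $|t|\le1$, and $b(t)=0$ otherwise. This is a log-concave probability density. We draw the following variables, independently of each other and of $(\xi,\varphi)$:
\begin{itemize}
\item $t_v$, uniform on $[0,1)$, for $v\in B_{L+2}$,
\item $U'_v$, uniform on $[0,1]$, for $v\in B_{L+1}$, and
\item $N_e$, with density $b$, for $e\in E(B_{L+2})$.
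\end{itemize}
Note that $\Ex[1/b(N_e)]=2$. We define
\[
x^0=\varphi+t,\qquad U_v=U'_vW_v(\varphi),\qquad Y_e=\nabla_ex^0+aN_e,
\]
and, for $x\in\R^{B_{L+2}}$,
\[
H(x)=\prod_{e\in E(B_{L+2})}b\Big(\frac{Y_e-\nabla_ex}{a}\Big).
\]
The function $H$ is log-concave. For a set $F$ of edges and a set $P$ of vertices, let
\[
\Gamma(F,P)=\big\{y\in\R^{B_{L+2}}:\ y=0\text{ outside }B_L,\ \nabla_ey=0\text{ for }e\in F,\ y_v\in\Z\text{ for }v\in P\big\}.
\]
Knowing the coset $x+\Gamma(F,P)$ means knowing $x$ outside $B_L$, its gradients on $F$, and its fractional parts on $P$.

Our procedure modifies the heights and reveals information about them. It maintains the following invariant.

\begin{definition}[state]\label{def:state}
A \emph{state} consists of a $\sigma$-field $\cG$, a random $x\in\R^{B_{L+2}}$, a set $F$ of \emph{frozen} edges, a set $P$ of \emph{pins}, and a map $\Psi\colon\R^{B_{L+2}}\to\Z^{B_{L+2}}$. We require that $\xi$, $Y$, $F$, $P$, $\Psi$ and $x+\Gamma(F,P)$ are $\cG$-measurable and that the following hold.
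\begin{enumerate}
\item[(S1)] Given $\cG$, the density of $x$ on $x+\Gamma(F,P)$ is proportional to $H$.
\item[(S2)] For all $e\notin F$, it holds that $Y_e-\nabla_ex=aN_e$.
\item[(S3)] It holds that $\varphi=\Psi(x)$. If $S$ is a union of connected components of the graph $(B_{L+2},F)$ and $y'=y+1$ on $S$, then $\Psi(y')=\Psi(y)+1$ on $S$.
\end{enumerate}
\end{definition}

To \emph{freeze} a $\cG$-measurable box means to add its edges to $F$ and the gradients of $x$ on them to $\cG$. By Lemma~\ref{lem:coset}, freezing turns a state into a state.

We call $v$ a \emph{suspect} if $U'_v>1-\kappa_v$. The set of suspects is independent of $N$. By Condition~\ref{cond}, every $S\subseteq B_{L+1}$ satisfies
\begin{equation}\label{eq:suspect}
\Pr[\text{all vertices of $S$ are suspects}]\le\delta^{|S|}.
\end{equation}

\begin{lemma}\label{lem:initial}
There is a state in which all pins are suspects and $F=\bigcup_{v\in P}E(B(v,1))$.
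\end{lemma}

\begin{proof}
We take $x=x^0$ and $\Psi(y)=\lfloor y\rfloor$, so that (S2) and (S3) hold. Reveal $\xi$, $U$, $Y$ and the values of $x$ outside $B_L$. By Bayes' rule, the conditional Lebesgue density of $x$ on $B_L$ is proportional to
\begin{equation}\label{eq:posterior}
H(x)\prod_{v\in B_{L+1}}\one\{U_v\le W_v(\lfloor x\rfloor)\}.
\end{equation}
Let $P$ be the set of all $v\in B_{L+1}$ for which there is a $y\in\R^{B(v,1)}$ with $W_v(\lfloor y\rfloor)<U_v$ and $|Y_e-\nabla_ey|\le a$ for all $e\in E(B(v,1))$. This set is determined by the revealed information. For $v\notin P$, the indicator in \eqref{eq:posterior} equals $1$ wherever $H$ is positive.

For each $v\in P$, we also reveal $\{x_v\}$ and the gradients of $x$ on $E(B(v,1))$. These determine $\lfloor x\rfloor$ on $B(v,1)$ up to an additive constant. Hence, the remaining indicators are constant on $x+\Gamma(F,P)$, and Lemma~\ref{lem:coset} gives (S1).

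Finally, let $v\in P$, and let $y$ be as above. The gradients of $y-x$ on $E(B(v,1))$ have absolute value at most $2a$, and each vertex of $B(v,1)$ is within two steps of $v$. Thus, up to an additive constant, $\lfloor y\rfloor-\varphi$ is bounded by $4a+2\le K$ in absolute value. It follows that $U_v>W_v(\lfloor y\rfloor)\ge(1-\kappa_v)W_v(\varphi)$, so $v$ is a suspect.
\end{proof}

\subsection{Removing a pin}

For $H(x)>0$ and a non-constant $\tau\in\R^{B_{L+2}}$, we measure the cost of shifting $x$ by $\tau$ by
\[
Q(x,\tau)=\Big(\frac{\pi}{2a}\Big)^2\sum_e\frac{(\nabla_e\tau)^2}{b\big((Y_e-\nabla_ex)/a\big)}.
\]

\begin{lemma}\label{lem:spread}
It holds that $H(x)\le\sqrt{Q(x,\tau)}\,\sum_{j\in\Z}H(x+j\tau)$.
\end{lemma}

\begin{proof}
Write $Q=Q(x,\tau)$, and let $j^2Q\le1$. Set $\alpha_e=\pi(Y_e-\nabla_ex)/(2a)$ and $\beta_e=\pi j\nabla_e\tau/(2a)$. Then $\sum_e\beta_e^2/\cos^2\alpha_e=j^2Q\le1$. In particular, $|\beta_e|\le\cos\alpha_e\le\pi/2-|\alpha_e|$, so both $\alpha_e\pm\beta_e$ lie in $[-\pi/2,\pi/2]$. From the identity $\cos(\alpha+\beta)\cos(\alpha-\beta)=\cos^2\alpha-\sin^2\beta$, we obtain
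\[
\frac{H(x+j\tau)+H(x-j\tau)}2\ge\sqrt{H(x+j\tau)H(x-j\tau)}\ge H(x)\prod_e\Big(1-\frac{\beta_e^2}{\cos^2\alpha_e}\Big)\ge(1-j^2Q)H(x).
\]
It remains to sum over $j$. We have $\sum_j(1-j^2Q)_+\ge\sum_j(1-|j|\sqrt Q)_+\ge1/\sqrt Q$, because the trapezoidal rule overestimates the integral of a convex function on each half-line.
\end{proof}

Consider a state, a vertex $v$ and an integer $r\ge2$ with $B(v,2r)\subseteq B_L$. A \emph{profile for $(v,r)$} is a $\cG$-measurable function $\tau\colon B_{L+2}\to[0,1]$ such that
\begin{itemize}
\item $\tau=1$ on $B(v,r)$ and $\tau=0$ outside $B(v,2r)$,
\item $\nabla_e\tau=0$ unless $e\in A(v,r)\setminus F$, and
\item $|\nabla_e\tau|\le4/r$ for all $e$.
\end{itemize}
We call $A(v,r)$ \emph{noisy} if $\sum_{e\in A(v,r)}1/b(N_e)>100r^2/\delta$. By Markov's inequality, a fixed annulus is noisy with probability at most $\delta$. By (S2), every profile satisfies
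\begin{equation}\label{eq:Q}
Q(x,\tau)\le\frac{100\pi^2}{K^2r^2}\sum_{e\in A(v,r)}\frac1{b(N_e)}.
\end{equation}
In particular, $Q(x,\tau)\le h^2$ unless $A(v,r)$ is noisy. That this bound does not depend on $r$ is where we use that the dimension is two.

\begin{definition}[attempt]\label{def:attempt}
Let $v$ and $r$ be $\cG$-measurable, and let $\tau$ be a profile for $(v,r)$. Assume that $v\in P$, that $E(B(v,r))\subseteq F$, and that $B(v,2r)\setminus B(v,r)$ contains no pin. Set
\[
H_-(y)=\min_{0\le t\le1}H(y-t\tau).
\]
An \emph{attempt at $(v,r)$} consists of the following steps.
\begin{enumerate}
\item Draw $T$ uniformly from $[0,1)$.
\item With probability $H_-(x+T\tau)/H(x)$, the attempt \emph{succeeds}. In this case, replace $x$ by $x+T\tau$ and remove all pins in $B(v,r)$. Otherwise, it \emph{fails}, and $x$ and $P$ do not change.
\item Reveal whether the attempt succeeded, and freeze $B(v,2r)$. The value $T$ is not revealed.
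\end{enumerate}
The attempt is \emph{unlucky} if it fails and $Q(x,\tau)\le h^2$.
\end{definition}

\begin{lemma}\label{lem:attempt}
For a suitable update of $\Psi$, an attempt turns a state into a state. Given the old $\sigma$-field, the attempt is unlucky with probability at most $\delta$. Whether it is unlucky is determined by the new $\sigma$-field.
\end{lemma}

\begin{proof}
Let $x,F,P,\Psi,\cG$ refer to the old state. Property (S2) is preserved, since every edge whose gradient changes is frozen.

\emph{Property (S1).} Let $\Gamma=\Gamma(F,P)$ and $\Gamma^+=\Gamma(F,P\setminus B(v,r))$. Note that $\tau\in\Gamma$. Each element of $\Gamma^+$ is constant on $B(v,r)$, and $v$ is a pin. Thus, $(y,t)\mapsto y+t\tau$ is a bijection from $\Gamma\times[0,1)$ to $\Gamma^+$. It maps the product of Haar and Lebesgue measure to Haar measure. Consequently, given $\cG$ and success, the density of $x+T\tau$ on the $\cG$-measurable coset $x+\Gamma^+$ is proportional to $H_-$.

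Write $H=H^{\mathrm{in}}H^{\mathrm{out}}$, where $H^{\mathrm{in}}$ collects the factors of the edges in $E(B(v,2r))$. Then
\[
H_-(y)=H^{\mathrm{out}}(y)\min_{0\le t\le1}H^{\mathrm{in}}(y-t\tau).
\]
Once $B(v,2r)$ is frozen, both $H^{\mathrm{in}}$ and the minimum are constant on the remaining coset. Hence, $H_-$ is proportional to $H$ on it, and Lemma~\ref{lem:coset} gives (S1) after a success.

The probability of failure, given $\cG$ and $x$, depends on $x$ only through its gradients on $E(B(v,2r))$. These are frozen, so (S1) also holds after a failure. The same gradients determine $Q(x,\tau)$, which proves the last claim of the lemma.

\emph{Property (S3).} After a failure, we keep $\Psi$. After a success, we replace it by
\[
\Psi'(y)=\Psi\big(y-\{y_v-x_v\}\,\tau\big).
\]
This map depends on $x$ only through $\{x_v\}$, which is $\cG$-measurable, and $\Psi'(x+T\tau)=\Psi(x)=\varphi$. Let $S$ be a union of components for the new set of frozen edges, and let $y'=y+1$ on $S$. Either $S$ contains $B(v,2r)$, and the same multiple of $\tau$ is subtracted from $y$ and $y'$, or $\tau$ vanishes on $S$. In both cases, the two arguments of $\Psi$ differ by $1$ on $S$. As $S$ is also a union of old components, (S3) follows.

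\emph{Probability of an unlucky attempt.} By log-concavity, $H_-(x+T\tau)\ge\min\{H(x-\tau),H(x+\tau)\}$. We condition on $\cG$ and on the coset $x+\Z\tau=\bar x+\Z\tau$. By Lemma~\ref{lem:coset}, $x=\bar x+k\tau$ has a probability $p_k$ proportional to $H(\bar x+k\tau)$, and $p$ is log-concave. The probability that $x=\bar x+k\tau$ and the attempt fails is at most $(p_k-p_{k+1})_++(p_k-p_{k-1})_+$. If $Q(\bar x+k\tau,\tau)\le h^2$, then $p_k\le h$ by Lemma~\ref{lem:spread}. By Lemma~\ref{lem:logconcave}(ii), the attempt is unlucky with probability at most $2h\le\delta$.
\end{proof}

\subsection{The multiscale procedure}

We use the scales
\[
g_k=2^{k+4},\qquad\ell_0=1,\qquad\ell_{k+1}=g_k^3\ell_k.
\]
Let $k_*$ be minimal with $\ell_{k_*}\ge\sqrt L$. As $\ln\ell_k$ grows quadratically in $k$ and $\ln g_k$ grows linearly, $\ell_{k_*}=L^{1/2+o(1)}$. We choose $L_0$ such that $2\ell_{k_*}\le L^{2/3}\le L/100$ for all $L\ge L_0$.

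The procedure starts from the state of Lemma~\ref{lem:initial} and has stages $k=0,\dots,k_*-1$. Stage $k$ begins with a set $V_k$ of \emph{live} vertices, where $V_0$ is the initial set of pins. An \emph{island} of stage $k$ is a non-empty set $I\subseteq V_k$ that has diameter at most $\ell_k$ and distance more than $g_k^2\ell_k$ from $V_k\setminus I$. Distinct islands are disjoint. The \emph{center} of an island is its lexicographically first element.

We process the islands whose center $v$ lies in $B_{3L/4}$, in lexicographic order of their centers, as follows.
\begin{enumerate}
\item Freeze $B(v,2\ell_k)$.
\item Make attempts at $(v,r)$ for the $k+3$ radii $r=2\ell_k,4\ell_k,\dots,g_k\ell_k/2$, stopping at the first success.
\item If the attempt at $(v,r)$ succeeds, call $B(v,2r)$ a \emph{cleared box of stage $k$} and delete the island from the live set. If all attempts fail, delete all vertices of the island except $v$.
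\end{enumerate}
The remaining live vertices form $V_{k+1}$.

We still have to provide the profiles. Let $d_k$ be the shortest-path distance on $\Z^2$ in which the edges of cleared boxes of stages before $k$ have length $0$ and all other edges have length $1$. In stage $k$, we use
\begin{equation}\label{eq:profile}
\tau_{v,r}(z)=\Big(1-\frac4r\,d_k\big(z,B(v,r)\big)\Big)_+.
\end{equation}

\begin{lemma}\label{lem:distance}
If $|z-z'|\ge\ell_k$, then $d_k(z,z')\ge|z-z'|/2$.
\end{lemma}

\begin{proof}
Let $\gamma_k=\prod_{i<k}(1-3/g_i)\ge1/2$. We show by induction that $d_k(z,z')\ge\gamma_k|z-z'|$ whenever $|z-z'|\ge\ell_k$. The case $k=0$ is clear.

Write $g=g_k$ and $\ell=\ell_k$. The cleared boxes of stage $k$ have diameter at most $2g\ell$ and mutual distances at least $g(g-2)\ell$. Consider a path from $z$ to $z'$, where $|z-z'|\ge g^3\ell$. Follow it until it meets one of these boxes, skip to its last visit of that box, and continue in the same way. This yields $j\ge0$ distinct boxes and $j+1$ edge-disjoint subpaths that use no edge of a cleared box of stage $k$.

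Let $\Sigma$ be the sum, over the subpaths, of the distance between their two ends. Each subpath other than the first and the last contributes at least $g(g-2)\ell$. Therefore,
\[
|z-z'|\le\Sigma+2g\ell j\le\Sigma+\frac{2\Sigma}{g-2}+2g\ell,
\qquad\text{and so}\qquad
\Sigma\ge\Big(1-\frac2g\Big)|z-z'|-2g\ell.
\]
The induction hypothesis applies to all subpaths, except possibly the first and the last if their ends are closer than $\ell$. Hence, the length of the path for $d_{k+1}$ is at least $\gamma_k(\Sigma-2\ell)$. As $(2g+2)\ell\le|z-z'|/g$, this is at least $\gamma_{k+1}|z-z'|$.
\end{proof}

Let $r\ge2\ell_k$. By Lemma~\ref{lem:distance}, the function $\tau_{v,r}$ vanishes at distance $3r/2$ or more from $v$. It equals $1$ on $B(v,r)$, it is constant on each cleared box of a stage before $k$, and its gradients are at most $4/r$ in absolute value. Thus, if $B(v,2r)\subseteq B_L$, it is a profile for $(v,r)$ as soon as
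\begin{equation}\label{eq:frozen}
\begin{gathered}
\text{each frozen edge lies in a cleared box of a stage before $k$,}\\
\text{lies in $B(v,r)$, or is disjoint from $B(v,2r)$.}
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:invariant}
All attempts of the procedure satisfy the assumptions of Definition~\ref{def:attempt}. For each $k\le k_*$, the following hold once the stages before $k$ are completed.
\begin{enumerate}
\item[(i)] All vertices of $V_k$ are pins, and every pin is within distance $\ell_k$ of $V_k$.
\item[(ii)] Every frozen edge lies in a cleared box or in $B(v,\ell_k)$ for some $v\in V_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k=0$, both claims follow from Lemma~\ref{lem:initial}. Assume them for $k$, and consider an island $I$ with center $v$ that is processed in stage $k$. All changes made for it take place in $B(v,g_k\ell_k)\subseteq B_L$.

The pins and frozen edges that (i) and (ii) attribute to $I$ lie in $B(v,2\ell_k)$. Those attributed to other live vertices, and all changes made for other islands of this stage, lie within distance $g_k\ell_k$ of $V_k\setminus I$. They are thus disjoint from $B(v,g_k\ell_k)$. Before each attempt at $(v,r)$, the box $B(v,r)$ has been frozen. This gives \eqref{eq:frozen} and the assumptions of Definition~\ref{def:attempt}.

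After a success, the pins attributed to $I$ are removed, and its frozen edges lie in the new cleared box. If all attempts fail, $v$ remains a live pin, and these pins and edges lie in $B(v,\ell_{k+1})$. This proves (i) and (ii) for $k+1$.
\end{proof}

\subsection{Bounding the survival probability}

\begin{lemma}\label{lem:survive}
If the absolute constant $\delta$ is small enough, then $\Pr[V_{k_*}\cap B_{L/2}\ne\emptyset]\le1/L$.
\end{lemma}

\begin{proof}
We show that each live vertex has a witness, and we take a union bound over witnesses. A \emph{witness} is a set of vertices and annuli. It \emph{occurs} if all of its vertices are suspects and, for each of its annuli $A(v,r)$, an attempt at $(v,r)$ is made and fails.

Let $\cW_0(v)$ contain only the witness $\{v\}$. Let $\cW_{k+1}(v)$ contain
\begin{itemize}
\item each witness from $\cW_k(v)$, together with the $k+3$ annuli $A(v,r)$ for $r=2\ell_k,4\ell_k,\dots,g_k\ell_k/2$, and
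\item each union of a witness from $\cW_k(v)$ and one from $\cW_k(v')$, where $\ell_k/2<|v-v'|\le2g_k^2\ell_k$.
\end{itemize}
Since $2g_k^2\ell_k+\ell_k/4\le\ell_{k+1}/4$, induction shows that every witness in $\cW_k(v)$ is contained in $B(v,\ell_k/4)$. Hence, the unions above are disjoint, and the annuli of a witness are pairwise edge-disjoint.

\textbf{Claim 1.} \emph{If $v\in V_k$ and $|v|\le3L/4-\ell_k/4$, then a witness in $\cW_k(v)$ occurs.}

For $k=0$, this is Lemma~\ref{lem:initial}. Let $v\in V_{k+1}\subseteq V_k$ with $|v|\le3L/4-\ell_{k+1}/4$. If $v$ lies in an island of stage $k$, then this island is processed. As $v$ stays live, it is the center and all attempts fail, so a witness of the first type occurs. Otherwise, $V_k\cap B(v,\ell_k/2)$ is not an island. Then there is a $v'\in V_k$ with $\ell_k/2<|v-v'|\le2g_k^2\ell_k$. The induction hypothesis applies to $v$ and $v'$, so a witness of the second type occurs.

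\textbf{Claim 2.} \emph{Let $\eta=2\sqrt\delta$. Each $X\in\cW_k(v)$ occurs with probability at most $\eta^{|X|}$.}

Let $X$ consist of $i$ vertices and $j$ annuli. If an attempt fails, then by \eqref{eq:Q} its annulus is noisy or the attempt is unlucky. Fix $j'$ of the $j$ annuli. By \eqref{eq:suspect} and independence, the probability that the $i$ vertices are suspects and these $j'$ annuli are noisy is at most $\delta^{i+j'}$.

The procedure makes at most one attempt at each pair $(v,r)$, and it chooses each attempt based on the current $\sigma$-field. By Lemma~\ref{lem:attempt} and successive conditioning, the probability that unlucky attempts are made at all of the other annuli is at most $\delta^{j-j'}$. Both events hold together with probability at most the geometric mean of the two bounds, which is $\delta^{(i+j)/2}$. Summing over the $2^j$ choices proves the claim.

\textbf{Claim 3.} \emph{For small $\delta$, the sum $w_k=\sum_{X\in\cW_k(v)}\eta^{|X|}$ satisfies $w_k\le\eta\,\ell_k^{-6}$.}

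This sum does not depend on $v$, and $w_0=\eta$. There are at most $\ell_{k+1}^2$ choices for $v'$, so
\[
w_{k+1}\le\eta^{k+3}w_k+\ell_{k+1}^2w_k^2.
\]
The sequence $g_k^{24}/\ell_k^4$ is bounded. We fix $\delta$ so small that $\eta\le2^{-25}$ and $2\eta g_k^{24}\le\ell_k^4$ for all $k$. The first inequality gives $\eta^{k+3}\le g_k^{-18}/2$. If $w_k\le\eta\ell_k^{-6}$, then each of the two terms above is at most $\eta\ell_{k+1}^{-6}/2$. This proves the claim.

Since $\ell_{k_*}\ge\sqrt L$, the three claims bound the probability in question by $(L+1)^2\eta L^{-3}\le1/L$.
\end{proof}

\subsection{Shifting the center}

We now apply a Mermin--Wagner argument to the final state of the procedure.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(\cG,x,F,P,\Psi)$ be the final state. Let $\cE\in\cG$ be the event that $V_{k_*}\cap B_{L/2}=\emptyset$. By Lemma~\ref{lem:survive}, it fails with probability at most $1/L$. Let $\mathcal R$ be the set of powers of two in $[L^{2/3},L/8]$, and let $J=|\mathcal R|$. Then $J$ is at least a positive absolute constant times $\ln L$.

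For $r\in\mathcal R$, let $\tau_r$ be the function \eqref{eq:profile} with center $0$ and $k=k_*$. Assume that $\cE$ holds. By Lemma~\ref{lem:invariant}, $B_{L/4}$ contains no pin, and \eqref{eq:frozen} is satisfied. Hence, each $\tau_r$ is a profile for $(0,r)$, and all real linear combinations of these profiles belong to $\Gamma(F,P)$. Their gradients have disjoint supports. The set on which all $\tau_r$ equal $1$ contains $B_m$ and is a union of components of $(B_{L+2},F)$.

\emph{Part (a).} Let $\tau=J^{-1}\sum_r\tau_r$. On $\cE$, property (S3) shows that $\Psi(x+\tau)=\varphi+1$ on $B_m$. It therefore suffices to compare $x$ with $x+\tau$.

Condition on $\cG$ and on $x+\Z\tau$. Then $x=\bar x+X\tau$, where $X$ has a log-concave distribution $p$, and Lemma~\ref{lem:spread} gives $p_X\le\sqrt{Q(x,\tau)}$. By Lemma~\ref{lem:logconcave}(i) and (iii), the conditional total variation distance between $x$ and $x+\tau$ is $p^*$, which is at most $8$ times the conditional expectation of $p_X$. Thus,
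\[
\dtv\big((\xi,\bar\varphi),(\xi,\bar\varphi+1)\big)\le\frac1L+8\,\Ex\Big[\one_\cE\sqrt{Q(x,\tau)}\Big].
\]
We have $Q(x,\tau)=J^{-2}\sum_rQ(x,\tau_r)$. By \eqref{eq:Q}, it follows that $\Ex[\one_\cE\, Q(x,\tau)]\le10^4\pi^2/(K^2J)$. Jensen's inequality completes the proof of (a).

\emph{Part (b).} On $\cE$, condition on $\cG$ and on the coset of $x$ modulo the discrete group generated by the $\tau_r$. Write $x=\bar x+\sum_rX_r\tau_r$. As $H$ factorizes over the annuli, the $X_r$ are conditionally independent, with log-concave distributions $p^{(r)}$. By (S3), increasing any $X_r$ by $1$ multiplies $f$ by $\e^{\mathrm{i}\theta}$. The conditional expectation of $f$ thus has modulus at most
\[
\prod_{r\in\mathcal R}\Big|\sum_kp_k^{(r)}\e^{\mathrm{i}\theta k}\Big|.
\]

Call $r$ \emph{stiff} if $\max_kp_k^{(r)}>4h$. Let $j=\lfloor1/(8h)\rfloor$, and note that $1/(16h)\le j\le K$. Suppose that $r$ is not stiff, and write $p=p^{(r)}$. By Lemma~\ref{lem:logconcave}(i) and the triangle inequality, the numbers $\mu_k=\min\{p_k,p_{k+j}\}$ sum to at least $1-4hj\ge1/2$. Moreover, $p_k\ge(\mu_k+\mu_{k-j})/2$. Pairing mass $\mu_k/2$ at $k$ with the same mass at $k+j$, and using $|j\theta|\le1$, we get
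\[
\Big|\sum_kp_k\e^{\mathrm{i}\theta k}\Big|\le1-\frac{1-\cos(j\theta/2)}2\le1-\gamma,\qquad\text{where }\gamma=\frac{j^2\theta^2}{20}.
\]

Suppose that $r$ is stiff. By Lemma~\ref{lem:logconcave}(iii), $p^{(r)}_{X_r}>h$ holds with conditional probability at least $1/2$. By Lemma~\ref{lem:spread} and \eqref{eq:Q}, this implies that $A(0,r)$ is noisy. For every $S\subseteq\mathcal R$, conditional independence therefore gives
\[
\Pr[\cE\text{ holds and all }r\in S\text{ are stiff}]\le2^{|S|}\Pr[A(0,r)\text{ is noisy for all }r\in S]\le(2\delta)^{|S|}.
\]
Expanding the product, we conclude that
\[
|\Ex[f]|\le\frac1L+\Ex\Big[\one_\cE\prod_{r\in\mathcal R}\big(1-\gamma+\gamma\one\{r\text{ is stiff}\}\big)\Big]\le\frac1L+(1-\gamma+2\delta\gamma)^J\le\frac1L+\e^{-\gamma J/2}.
\]
As $j$ is at least a positive absolute constant times $K$, this proves (b).
\end{proof}

\section{Lipschitz functions: delocalization on the torus}

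From now on, $\delta$ and $K_0$ are the constants of Theorem~\ref{thm:main}. The next lemma verifies Condition~\ref{cond} for Lipschitz functions. In the two subsequent sections, we also use these functions as auxiliary random frames of reference.

Call an edge $e$ \emph{extreme} if $|\nabla_eu|>M-2K$, and call a vertex $v$ \emph{steep} if $E(B(v,1))$ contains an extreme edge. If $v$ is not steep, then changing each value of $u$ by at most $K$ keeps $u$ $M$-Lipschitz on $B(v,1)$. Part (i) below follows the use of the chessboard estimate in \cite{MP}, and part (ii) is the martingale argument of \cite{CEP}.

\begin{lemma}\label{lem:frame}
There is an absolute integer $C_1$ such that the following holds for all integers $K\ge1$, $M\ge C_1K$ and all even $n\ge4$. A uniform $M$-Lipschitz function $u$ on $\T_n$ satisfies
\begin{enumerate}
\item[(i)] $\Pr[\text{all vertices of $S$ are steep}]\le(\delta/2)^{|S|}$ for all $S\subseteq\T_n$, and
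\item[(ii)] $\Ex[u_v^2]\le4M^2n$ for all $v\in\T_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $q>nM$, the gradients of $u$ have the same law as those of a uniformly random function to $\Z/q\Z$ whose nearest-neighbor differences lie in $\{-M,\dots,M\}$. Indeed, these differences sum to zero around each face and around the torus. Thus, Theorem~\ref{thm:chess} applies to the property that a face has an extreme edge.

If all faces have this property, there are at least $n^2/2$ extreme edges. They cover at least $n^2/4$ vertices, so they contain a forest with at least $n^2/8$ edges. Extend this forest to a spanning tree. The function $u$ is determined by its gradients on the tree. Each gradient has $2M+1$ possible values, and at most $4K$ on an extreme edge. There are $4^{n^2}$ edge sets and at least $(M+1)^{n^2-1}$ Lipschitz functions. For $M\ge2K$, the probability that all faces have an extreme edge is thus at most $\gamma^{n^2}$, where $\gamma=8(2K/M)^{1/8}$.

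A steep vertex lies on a face with an extreme edge. The set $S$ contains at least $|S|/4$ vertices that are congruent modulo $2$, and no two of them share a face. For $4\gamma\le1$, Theorem~\ref{thm:chess} and a union bound show that all vertices of $S$ are steep with probability at most $(4\gamma)^{|S|/4}$. It remains to choose $C_1$ large.

(ii) Let $\psi\le\psi'$ be feasible values on a set of vertices that contains $o$. The pointwise minimum and maximum of Lipschitz extensions of $\psi$ and $\psi'$ are Lipschitz extensions of $\psi$ and $\psi'$, respectively. By Holley's inequality \cite{Hol}, the mean at $v$ of a uniform extension is therefore nondecreasing in the prescribed values. It also commutes with adding a constant to them. Hence, changing one prescribed value by at most $2M$ changes this mean by at most $2M$.

Now reveal $u$ along a path of length at most $n$ from $o$ to $v$. The conditional expectations of $u_v$ form a martingale with increments bounded by $2M$. By symmetry, it starts at $0$, and the claim follows.
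\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lipschitz}]
Let $K=\lfloor M/C_1\rfloor$ and $L=\lfloor R/2\rfloor$. For large $M_0$, we have $K\ge K_0$ and $L\ge L_0$. Further, the box of radius $L+2$ around $v$ embeds into the torus and avoids $o$. We identify it with $B_{L+2}$.

Let $\xi$ be the restriction of $u$ to the complement of $B_L$, and let $W_{v'}$ be the indicator of being $M$-Lipschitz on $B(v',1)$. This is a gradient model, and $\kappa_{v'}=0$ unless $v'$ is steep. By Lemma~\ref{lem:frame}(i) and Theorem~\ref{thm:main}(a),
\[
\max_k\Pr[u_v=k]\le\dtv(u_v,u_v+1)\le\frac{C}{K\sqrt{\ln L}}+\frac1L\le\varepsilon,\qquad\text{where }\varepsilon=\frac{C'}{M\sqrt{\ln R}}
\]
for an absolute constant $C'$. The last step uses $R\ge M^2$. We may assume that $\varepsilon\le1/8$. Then $u_v$ is within $1/(8\varepsilon)$ of its mean with probability at most $1/2$, so $\mathrm{Var}[u_v]\ge1/(128\varepsilon^2)$.
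\end{proof}

\section{Clock models: absence of symmetry breaking}

A spin configuration is not a height function. We obtain one by revealing the spins relative to an independent Lipschitz function.

\begin{proof}[Proof of Corollary~\ref{cor:clock}]
By uniform continuity, there is an $\varepsilon\in(0,1/(2\pi))$ such that changing each argument of $\Phi$ by at most $\varepsilon$ changes its value by at most $\delta/(2s^2)$. Let $K=\lfloor\varepsilon q\rfloor$ and $M=C_1K$. We choose $q_0$ such that $K\ge K_0$ for all $q\ge q_0$.

Let $\sigma$ be drawn from a Gibbs measure, and let $L\ge L_0$. Let $u$ be an independent uniform $M$-Lipschitz function on $\T_{4L}$ with $o=(2L,0)$. We regard $B_{L+2}$ as a subset of this torus. The \emph{block} of $z\in\Z^2$ is $[z]=(\lfloor z_1/s\rfloor,\lfloor z_2/s\rfloor)$. Set $\zeta_z=\sigma_z-u_{[z]}/q$ if $[z]\in B_{L+2}$, and $\zeta_z=\sigma_z$ otherwise. Let $\xi$ consist of $\zeta$ and of the values of $u$ outside $B_L$.

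By the Gibbs property, the law of $u$ on $B_L$ given $\xi$ is proportional to $\prod_{v\in B_{L+1}}W_v(u)$, where
\[
W_v(u)=\one\{u\text{ is $M$-Lipschitz on }B(v,1)\}\,\exp\Big(-\sum_{z:\,[z]=v}\Phi\big((\zeta_{z+y}+u_{[z+y]}/q)_{y\in B_s}\big)\Big).
\]
This is a gradient model. The sum has $s^2$ terms, so $\kappa_v\le\one\{v\text{ is steep}\}+\delta/2$. Expanding the product and using Lemma~\ref{lem:frame}(i) verifies Condition~\ref{cond}.

For fixed $\xi$, adding $1$ to $u$ on $B_m$ adds $1/q$ to all spins whose block lies in $B_m$. Theorem~\ref{thm:main}(a) with $L\to\infty$ thus proves the invariance.

For large $|z|$, let $L=\lfloor|z|/(2s)\rfloor$. Then $\sigma_z$ is determined by $\xi$, and Theorem~\ref{thm:main}(b) applies to $f=\e^{2\pi\mathrm{i}(\sigma_0-\sigma_z)}$ with $\theta=2\pi/q$. Since $\pi\varepsilon\le K\theta\le1$, we obtain the decay with $\alpha=\min\{1,c\pi^2\varepsilon^2\}$. Small $|z|$ are covered by the choice of $C$.
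\end{proof}

\section{The discretized hard-disk model}

We turn the hard-core model into a gradient model by cutting the plane into cells and moving the content of each cell rigidly. Fixed cell walls would break the translation symmetry. We therefore let the walls move along with the particles.

\begin{proof}[Proof of Theorem~\ref{thm:hardcore}]
We treat $i=1$; the other case follows by exchanging the coordinates. By increasing $C$, we may assume that $R$ exceeds any given absolute constant. Set
\[
K=K_0,\qquad M=C_1K,\qquad w=10M\lceil D\rceil,\qquad L=\Big\lfloor\frac{R}{100M}\Big\rfloor.
\]

\emph{The cells.} Let $u$ be a uniform $M$-Lipschitz function on $\T_{4L}$ with $o=(2L,0)$, independent of $\omega$. Regard $B_{L+2}$ as a subset of this torus. For $v\in B_{L+1}$, define the cell
\[
\Lambda_v=\big\{z\in\Z^2:\ wv_1+u_v\le z_1<w(v_1+1)+u_{v+e_1},\quad wv_2\le z_2<w(v_2+1)\big\}.
\]
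The cells partition a region $\Omega$ that does not depend on the values of $u$ on $B_L$. As $|u|\le4ML$, we have $\Omega\subseteq B_{RD}$.

If $|v-v'|\ge2$, then $\Lambda_v$ and $\Lambda_{v'}$ have distance at least $w-2M\ge D$. For $v\in B_L$, the same bound holds for the distance between $\Lambda_v$ and the complement of $\Omega$. Each cell has side lengths at most $40MD$. By a volume argument, it contains at most $\nu$ points of $\omega$, where $\nu$ depends only on the norm.

\emph{The gradient model.} Let $\zeta_v=(\omega\cap\Lambda_v)-u_ve_1$. Let $\xi$ consist of $(\zeta_v)_{v\in B_{L+1}}$, the set $\omega\setminus\Omega$, and the values of $u$ outside $B_L$. Given $\xi$, the function $u$ determines $\omega$ by
\[
\omega\cap\Omega=\bigcup_{v\in B_{L+1}}(\zeta_v+u_ve_1).
\]
Let $W_v(u)$ be the indicator of the following three properties:
\begin{itemize}
\item $u$ is $M$-Lipschitz on $B(v,1)$,
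\item $\zeta_v+u_ve_1\subseteq\Lambda_v$, and
\item $\|z-z'\|\ge D$ for all $z\in\zeta_v+u_ve_1$ and $z'\in\zeta_{v'}+u_{v'}e_1$, where $v'\in B_{L+1}$ and $|v-v'|=1$.
\end{itemize}
These properties depend only on the differences of $u$ on $B(v,1)$. By the distance bounds above, a choice of $u$ on $B_L$ corresponds to a valid pair $(u,\omega)$ with the given $\xi$ if and only if all $W_v(u)$ equal $1$. All these pairs have the same number of particles in $\Omega$. As $u$ is uniform and $\omega$ is Gibbs in $B_{RD}$, they are equally likely. Thus, $(\xi,u)$ is a gradient model on $B_L$.

\emph{Verifying Condition~\ref{cond}.} Let
\[
Z=\big\{y\in\Z^2:\ \|y\|\ge D,\text{ and }\|y+je_1\|<D\text{ for some integer }|j|\le2K\big\}.
\]
The set $\{y\in\Z^2:\|y\|<D\}$ meets at most $3D$ rows, and by convexity it meets each of them in an interval. Hence $|Z|\le12KD$.

Let $\Lambda_v^+$ be the union of the cells $\Lambda_{v'}$ with $|v-v'|\le1$. We call $v$ \emph{crowded} if some $z'\in\omega\cap\Lambda_v^+$ lies in the last $2K$ columns of $\Lambda_v$ or in $z+Z$ for some $z\in\omega\cap\Lambda_v$. Changing each value of $u$ by at most $K$ changes relative positions by at most $2K$, and only horizontally. Therefore, $\kappa_v=0$ if $v$ is neither steep nor crowded.

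Condition on $u$ and on $\omega\setminus\Lambda_v^+$. From each configuration in which $v$ is crowded, delete one such point $z'$. This divides the weight by $\lambda$, and each configuration has at most $2Kw+12KD\nu$ preimages. The conditional probability that $v$ is crowded is thus at most
\[
\varepsilon=\lambda\,(2Kw+12KD\nu).
\]
As $\lambda\le c/D$ and $w\le20MD$, we can choose $c$ such that $\varepsilon\le(\delta/2)^9$.

Given $u$, whether $v$ is crowded depends only on $\omega\cap\Lambda_v^+$. These regions are disjoint for distinct vertices that are congruent modulo $3$. Hence, given $u$, all vertices of a set $S'$ are crowded with probability at most $\varepsilon^{|S'|/9}\le(\delta/2)^{|S'|}$. Together with Lemma~\ref{lem:frame}(i), this yields
\[
\Ex\Big[\prod_{v\in S}\kappa_v\Big]\le\sum_{S'\subseteq S}\Pr[\text{all of $S'$ is crowded and all of $S\setminus S'$ is steep}]\le\delta^{|S|}.
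\]

\emph{Conclusion.} Let $m=\lfloor L^{2/3}\rfloor$ and $\omega'=\bigcup_{v\in B_m}(\zeta_v+u_ve_1)$. For fixed $\xi$, adding $1$ to $u$ on $B_m$ translates $\omega'$ by $e_1$. By Theorem~\ref{thm:main}(a),
\[
\dtv(\omega',\omega'+e_1)=O\big(1/\sqrt{\ln R}\big).
\]
By Lemma~\ref{lem:frame}(ii) and Chebyshev's inequality, $|u_0|\le Mm$ holds with probability $1-O(L^{-1/3})$. In this case, $|u|\le5Mm$ on $B_{m+1}$. The cells $\Lambda_v$ with $v\in B_m$ then cover $B_{wm/2}$, which contains $B_{\sqrt RD+1}$ for large $R$. So $\omega$ and $\omega'$ agree on the latter box, and the claimed bound follows. For a Gibbs measure, letting $R\to\infty$ shows that $\omega$ and $\omega+e_i$ have the same law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disks}]
The hard-core representation is the model on $G_D$ with $D=2\rho/\sqrt\pi$ and fugacity $\lambda/\rho^2$. If points at distance exactly $2\rho/\sqrt\pi$ are also taken to be adjacent, we increase $D$ slightly. In both cases, $1\le D\le2\rho$ for $\rho\ge1$. Let $c$ be the constant of Theorem~\ref{thm:hardcore} for the Euclidean norm. If $\rho\ge\max\{1,2\lambda/c\}$, then $\lambda/\rho^2\le c/D$, and Theorem~\ref{thm:hardcore} applies.
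\end{proof}

\begin{thebibliography}{99}

\bibitem{AHPS} M.~Aizenman, M.~Harel, R.~Peled and J.~Shapiro. Depinning in integer-restricted Gaussian fields and BKT phases of two-component spin models. arXiv:2110.09498.

\bibitem{BPR} R.~Bauerschmidt, J.~Park and P.-F.~Rodriguez. The Discrete Gaussian model, I. Renormalisation group flow at high temperature. \emph{Ann. Probab.} 52 (2024).

\bibitem{CCCYZ} X.~Chen, Z.~Chen, Z.~Chen, Y.~Yin and X.~Zhang. Rapid mixing on random regular graphs beyond uniqueness. \emph{Proc. FOCS} (2025).

\bibitem{CEP} H.~Cohn, N.~Elkies and J.~Propp. Local statistics for random domino tilings of the Aztec diamond. \emph{Duke Math. J.} 85 (1996).

\bibitem{DRS} B.~Durand, A.~Romashchenko and A.~Shen. Fixed-point tile sets and their applications. \emph{J. Comput. System Sci.} 78 (2012).

\bibitem{ES} R.~G.~Edwards and A.~D.~Sokal. Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm. \emph{Phys. Rev. D} 38 (1988).

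\bibitem{vEL} D.~van Engelenburg and M.~Lis. An elementary proof of phase transition in the planar XY model. \emph{Comm. Math. Phys.} 399 (2023).

\bibitem{FV} S.~Friedli and Y.~Velenik. \emph{Statistical Mechanics of Lattice Systems.} Cambridge University Press, 2017.

\bibitem{FGKP} T.~Friedrich, A.~G\"obel, M.~S.~Krejca and M.~Pappik. A spectral independence view on hard spheres via block dynamics. arXiv:2102.07443.

\bibitem{FS} J.~Fr\"ohlich and T.~Spencer. The Kosterlitz--Thouless transition in two-dimensional abelian spin systems and the Coulomb gas. \emph{Comm. Math. Phys.} 81 (1981).

\bibitem{Gac} P.~G\'acs. Reliable computation with cellular automata. \emph{J. Comput. System Sci.} 32 (1986).

\bibitem{GM} A.~Glazman and I.~Manolescu. Uniform Lipschitz functions on the triangular lattice have logarithmic variations. \emph{Comm. Math. Phys.} 381 (2021).

\bibitem{GJM} A.~G\"obel, M.~Jenssen, M.~Michelen, M.~Pappik, W.~Perkins and L.~Schiller. Uniqueness, analyticity and mixing for Gibbs point processes via spectral gaps. arXiv:2606.28009.

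\bibitem{Hol} R.~Holley. Remarks on the FKG inequalities. \emph{Comm. Math. Phys.} 36 (1974).

\bibitem{ISV} D.~Ioffe, S.~Shlosman and Y.~Velenik. 2D models of statistical physics with continuous symmetry: the case of singular interactions. \emph{Comm. Math. Phys.} 226 (2002).

\bibitem{Lam} P.~Lammers. Height function delocalisation on cubic planar graphs. \emph{Probab. Theory Related Fields} 182 (2022).

\bibitem{LO} P.~Lammers and S.~Ott. Delocalisation and absolute-value-FKG in the solid-on-solid model. \emph{Probab. Theory Related Fields} 188 (2024).

\bibitem{MSS} A.~Mazel, I.~Stuhl and Y.~Suhov. The hard-core model on planar lattices: the disk-packing problem and high-density phases. arXiv:2011.14156.

\bibitem{MW} N.~D.~Mermin and H.~Wagner. Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models. \emph{Phys. Rev. Lett.} 17 (1966).

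\bibitem{MP} P.~Mi\l{}o\'s and R.~Peled. Delocalization of two-dimensional random surfaces with hard-core constraints. \emph{Comm. Math. Phys.} 340 (2015).

\bibitem{Pfi} C.-E.~Pfister. On the symmetry of the Gibbs states in two dimensional lattice systems. \emph{Comm. Math. Phys.} 79 (1981).

\bibitem{Ric} T.~Richthammer. Translation-invariance of two-dimensional Gibbsian point processes. \emph{Comm. Math. Phys.} 274 (2007).

\bibitem{Wei} D.~Weitz. Counting independent sets up to the tree threshold. \emph{Proc. STOC} (2006).

\end{thebibliography}

\end{document}
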